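# Minimum-Power Mean-Field Density Control for Heterogeneous Integrator Chains with Position Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks which densities a population of strict-feedback stochastic systems can hold exactly, and at what input power. We consider chains of integrators in $\mathbb R^n$ with constant noise matrices, nondegenerate in the position stage, and allow all nonanticipating, possibly randomized, inputs. We prove that chains with $r$ stages can drive their mean position density to a target with finite mean-square input if and only if a Fisher information of order $2r-1$ of the target is finite. The minimum power is comparable to this quantity, up to multiplicative and additive constants. Thus each additional integrator costs two derivatives. The result holds for every $n$, every $r$ and every target probability measure, and it extends to chains of different lengths. As an application, we obtain sharp feasibility thresholds and power exponents for covering a smooth bounded region.

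## I. Introduction

A swarm of robots is often required to spread out according to a prescribed density and to remain so. Since noise keeps dispersing the robots, this takes a permanent control effort. In this work, we determine the order of the least such effort for populations of noisy integrator chains.

Density control is best understood for first-order systems. Stabilizing laws are available for single integrators [2] and for driftless nonholonomic systems with noise along the control directions [3]. For a single integrator, the least mean-square input that holds a density is of the order of its Fisher information, a fact closely tied to the Donsker–Varadhan functional [4], [5], [6]. For higher-order systems whose noise and input enter through different channels, covariance control describes the Gaussian steady states and the power that linear feedback needs to maintain them [7], [8].

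The closest work is that of Zheng, Han and Lin [1]. They consider heterogeneous strict-feedback systems with noise in every stage, and control only the density of the first stage. For smooth positive targets, their backstepping law comes with an input-to-state stability bound. The residual in this bound is proportional to two design parameters whose inverse powers appear in the gains. This raises the question of which targets can be held with no residual and finite power, and of how the answer depends on the number of stages.

We answer this question on $\mathbb R^n$, for constant noise matrices with nondegenerate position noise. For chains with $r$ stages and $m=2r-1$, the minimum power $\mathcal P(p)$ over nonanticipating, possibly randomized, inputs satisfies

$$1+\mathcal P(p)\;\asymp\;1+\sum_{k=1}^{m}\int\Big|\frac{\nabla^kp}{p}\Big|^{2m/k}p\,dx .$$

The first and last terms of the sum are functionals introduced by Lions and Toscani [9] and studied by Bobkov [10], with no reference to control. To the best of our knowledge, no such characterization was known for any $r\ge2$.

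Our contributions are: 1) a backstepping design for invariant densities whose power has the optimal order, 2) a matching lower bound for all inputs, and 3) sharp consequences for populations with chains of different lengths.

Several tools are borrowed. Adding Gaussian variables while preserving a marginal is familiar from sampling [11]. Our gains are built from local polynomial approximation [12] and Hedberg's splitting argument [13]. The lower bound starts from the idea of Fournier and Printems [14] and Debussche and Romito [15] of switching off a drift for a short time. That method yields Besov regularity. To reach the exact functional, we add stopping-scale and almost-orthogonality arguments in the style of [16].

Section II collects preliminaries and Section III formulates the problem. Section IV contains the design, the lower bound and the main theorem. Section V applies them to mobile robots.

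## II. Preliminaries

### A. Notations

The Euclidean norm is $|\cdot|$, the $L^q(\mathbb R^n)$ norm is $\|\cdot\|_q$, and $a_+=\max(a,0)$. The tensor of $k$-th derivatives is $\nabla^k$, and $\operatorname{avg}$ denotes a Lebesgue average. We identify a measure with its density. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. In Sections II–IV, these constants depend only on $n$, the numbers of stages and the noise matrices.

### B. Fisher information of higher order

**Definition 1.** For a probability measure $p$ with a density in $W^{m,1}(\mathbb R^n)$, let

$$I_m(p)=\sum_{k=1}^m\int_{\{p>0\}}\Big|\frac{\nabla^kp}{p}\Big|^{2m/k}p\,dx .$$

For all other probability measures, let $I_m(p)=\infty$.

The derivatives of $p$ vanish a.e. on $\{p=0\}$, and each integrand is convex and homogeneous of degree one in $(\nabla^kp,p)$. Hence $I_m$ is convex and does not increase under convolution with a probability density. Also, $I_{m'}\lesssim1+I_m$ for $m'\le m$.

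### C. Stationary Fokker–Planck equations

The following facts are known.

**Theorem 1.** Let $g$ be a constant matrix, $\mu$ a probability measure, and $b\in L^1(\mu)$ a vector field such that

$$\int\big(b\cdot\nabla F+\tfrac12gg^T:\nabla^2F\big)\,d\mu=0\qquad\text{for all }F\in C_c^\infty .$$

(a) The equation $dz=b(z)dt+g\,dW$ has a weak solution whose law is $\mu$ at every $t\ge0$.

(b) If $gg^T$ is positive definite, then $I_1(\mu)\lesssim\int|b|^2d\mu$.

Part (a) is the superposition principle [17, Thm. 2.5], with solutions on unit time intervals concatenated. Part (b) is [6, Thm. 3.1.2] after a linear change of variables.

## III. Problem formulation

Consider $N$ strict-feedback systems

$$\begin{aligned}dx^i_j&=x^i_{j+1}\,dt+g^i_j\,dW^i_t,\qquad 1\le j<r_i,\\ dx^i_{r_i}&=u^i\,dt+g^i_{r_i}\,dW^i_t,\end{aligned}\tag{1}$$

where $x^i_j,u^i\in\mathbb R^n$, the $W^i$ are independent standard Wiener processes, the matrices $g^i_j$ are constant, and $g_1^i(g_1^i)^T$ is positive definite. The initial law is arbitrary. We call $(r_i,g^i_1,\dots,g^i_{r_i})$ the *type* of system $i$.

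A *strategy* is a weak solution of (1) with progressively measurable inputs. Inputs may therefore use the past, the other systems and auxiliary randomness. The mean-field density and the power of a strategy are

$$p(t)=\frac1N\sum_i\operatorname{Law}(x_1^i(t)),\qquad \limsup_{T\to\infty}\frac1{NT}\sum_i\int_0^T\operatorname E|u^i(t)|^2dt .$$

**Problem 1 (Minimum-power density control).** Given a probability measure $p_*$, determine the infimum $\mathcal P(p_*)$ of the power over all strategies for which $p(t)\to p_*$ weakly.

**Remark 1.** The model in [1] allows state-dependent noise and has a reflecting boundary. We treat neither feature. On the other hand, our first stages need not be identical, and our targets need not be smooth or positive.

We first reduce Problem 1 to a static problem. Fix one system and drop the index $i$. Put $z=(x_1,\dots,x_r)$, $m=2r-1$ and $\sigma_{jk}=\frac12g_jg_k^T$, and let $\nabla_j$ be the gradient in $x_j$. The uncontrolled system has the generator

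$$L=\sum_{j<r}x_{j+1}\cdot\nabla_j+\sum_{j,k\le r}\sigma_{jk}:\nabla_j\nabla_k$$

and a semigroup $S_s$. Define

$$y_s(z)=\sum_{j=1}^r\frac{s^{j-1}}{(j-1)!}x_j,\qquad g(s)=\sum_{j=1}^r\frac{s^{j-1}}{(j-1)!}g_j,\qquad \omega_s=\frac{s^{r-1}}{(r-1)!}.$$

Started from $z$, the uncontrolled position at time $s$ has density $G_s(\cdot-y_s(z))$. Here $G_s$ is the centered Gaussian density with covariance $\Sigma_s=\int_0^sg(\lambda)g(\lambda)^Td\lambda$. By nondegeneracy, $\Sigma_s\asymp sI$ for $0<s\le2$.

**Definition 2.** A *steady regime* is a law of a pair $(z,u)$ such that $\operatorname E|u|^2<\infty$ and

$$\operatorname E[LF(z)+u\cdot\nabla_rF(z)]=0\qquad\text{for all }F\in C_c^\infty.\tag{2}$$

Its *position law* is the law of $x_1$, and its *power* is $\operatorname E|u|^2$.

Equation (2) passes to weak limits along which $\operatorname E|u|^2$ is bounded, by uniform integrability.

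**Lemma 1.** (a) Suppose a strategy has finite power and $p(t)\to p_*$. Then the $N$ systems have steady regimes whose position laws average to $p_*$ and whose average power is at most that of the strategy.

(b) Suppose a steady regime has $\operatorname E|x_j|<\infty$ for $j\ge2$. Then, from any initial law, some input of no greater power makes the law of $x_1(t)$ converge in total variation to the position law of the regime.

*Proof.* (a) For each system, let $\pi_T$, $T\in\mathbb N$, be the law of $(z(t),u(t))$ with $t$ uniform on $[0,T]$. The $u$-marginals have bounded second moments. The $x_1$-marginals are tight, being dominated by $N$ times the time averages of $p(t)$. Next,

$$x_1(t+s)-y_s(z(t))-\int_0^s\omega_{s-\lambda}u(t+\lambda)\,d\lambda$$

has law $G_s$, and a fixed time shift changes a time average by $O(1/T)$ in total variation. Hence $y_s(z)$ is tight under $\pi_T$ for $s=0,\dots,r-1$. These $r$ vectors determine $z$ linearly, so $(\pi_T)$ is tight.

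By Itô's formula, (2) holds for $\pi_T$ up to $O(1/T)$. Take a common convergent subsequence for the $N$ systems and use Fatou's lemma.

(b) Let $\bar u(z)=\operatorname E[u\mid z]$. Theorem 1(a) gives a solution $z^*$ with input $\bar u(z^*)$ whose law at all times is the $z$-marginal of the regime. Take $z(0)$ independent of $(z^*,W)$, and apply the input $\bar u(z^*)+v$ with the same $W$. Then $e=z-z^*$ is a noiseless integrator chain with input $v$.

For $T\ge1$, polynomial interpolation gives an input that steers $e(0)$ to $0$ in time $T$ with $\int|v|^2\le C|e(0)|^2/T$. Choose $T=1+C|e(0)|^2$. The extra energy is at most $1$, and $z=z^*$ after the a.s. finite time $T$. ∎

## IV. Minimum-power density control

### A. Backstepping design

Classical backstepping drives $x_{k+1}$ towards a virtual control $b_k$. The density of the first $k$ stages, however, depends only on the conditional mean of $x_{k+1}$. We therefore leave the error $x_{k+1}-b_k$ nonzero and prescribe its law.

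Let $r\ge2$. Assume for now that $p$ is smooth and positive, with $\partial^\alpha\log p$ bounded for every $\alpha\neq0$. We call such a density *regular*. Put

$$L_k^*\rho=-\sum_{j<k}x_{j+1}\cdot\nabla_j\rho+\sum_{j,l\le k}\sigma_{jl}:\nabla_j\nabla_l\rho .$$

We construct densities $\rho_k$ and virtual controls $b_k$, both functions of $(x_1,\dots,x_k)$, such that

$$L_k^*\rho_k=\nabla_k\cdot(b_k\rho_k).\tag{3}$$

The first step is $\rho_1=p$ and $b_1=\sigma_{11}\nabla\log p$. This is the density feedback of [1] evaluated at the target. Given step $k$ and a smooth gain $\mu_k(x_1)>0$, let

$$\eta_{k+1}=\frac{x_{k+1}-b_k}{\mu_k},\qquad \rho_{k+1}=\rho_k\,\frac{e^{-|\eta_{k+1}|^2/2}}{(2\pi\mu_k^2)^{n/2}},\qquad f_k=\frac{L_{k+1}^*\rho_{k+1}}{\rho_{k+1}}.$$

Then $f_k$ is a polynomial in $\eta=\eta_{k+1}$. Its Gaussian mean in $\eta$ is zero, because

$$\int L^*_{k+1}\rho_{k+1}\,dx_{k+1}=L_k^*\rho_k-\nabla_k\cdot(b_k\rho_k)=0 .$$

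Dividing the Hermite component of $f_k$ of degree $l$ by $-l$ gives a polynomial $\Theta_k$ with $(\Delta_\eta-\eta\cdot\nabla_\eta)\Theta_k=f_k$. Hence

$$b_{k+1}=\mu_k\nabla_\eta\Theta_k\tag{4}$$

satisfies (3) at step $k+1$.

After $r$ steps, $z\sim\rho_r$ and $u=b_r(z)$ satisfy (2). Under $\rho_r$, the position has law $p$, and $\eta_2,\dots,\eta_r$ are standard Gaussian vectors, independent of each other and of $x_1$. Each $b_k$ is a polynomial of bounded degree in $\eta_2,\dots,\eta_k$ with coefficients depending on $x_1$.

It remains to choose the gains. We take $\mu_k=M_{2k-1}$ from the next lemma.

**Lemma 2.** For regular $p$, there are functions $M_0=1$ and $M_1,\dots,M_m\ge1$, all smooth except possibly $M_m$, such that

1. $M_i^2\lesssim M_{i-1}M_{i+1}$ for $1\le i<m$;
2. $|\nabla^k\log p|\lesssim M_k$ for $1\le k\le m$, and $|\nabla^kM_i|\lesssim M_{i+k}$ for $i+k\le m$;
3. $\int M_m^2\,p\lesssim1+I_m(p)$.

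*Proof.* Let $w=\sqrt p$. The chain rule gives

$$\|w\|_{H^m}^2+\int|\nabla^m\log p|^2p\lesssim1+I_m(p).\tag{5}$$

For a dyadic cube $Q$ of side $\ell\le1$, let $Q^*$ be its concentric triple and $p_Q=\operatorname{avg}_{Q^*}p$. Let $\Pi_Q$ be the $L^2(Q^*)$ projection of $w$ onto polynomials of degree at most $m$. Define

$$o_Q=\frac{\operatorname{avg}_{Q^*}|p-p_Q|}{p_Q}\le2,\qquad e_Q^2=\frac{\operatorname{avg}_{Q^*}|w-\Pi_Q|^2}{p_Q}\le1 .$$

Set $c_Q=1$ if $\ell=1$, and $c_Q=o_Q^{m+1}+e_Q$ otherwise.

*Step 1: summability.* We claim that

$$\sum_Q\ell^{-2m}c_Q^2\int_{Q^*}p\lesssim1+I_m(p).\tag{6}$$

Let $w_\ell$ be the part of $w$ with frequencies at most $1/\ell$. Poincaré's inequality gives

$$e_Q^2\int_{Q^*}p\lesssim\int_{Q^*}\big(|w-w_\ell|^2+\ell^{2m+2}|\nabla^{m+1}w_\ell|^2\big).$$

By Plancherel's theorem, these terms contribute $\lesssim\|w\|_{H^m}^2$ to (6).

Let $X=\ell|\nabla\log p|$, and let $\langle\cdot\rangle$ be the $p$-weighted average on $Q^*$. The $L^1$ Poincaré inequality gives $o_Q\lesssim\min(1,\langle X\rangle)$. Splitting at $X=1$ and using Jensen's inequality, we get $o_Q^{2m+2}\lesssim\langle\min(X,X^{2m+2})\rangle$. Since $\sum_\ell\ell^{-2m}\min(X,X^{2m+2})\lesssim|\nabla\log p|^{2m}$, (6) follows.

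*Step 2: construction and property 1.* Regularity gives $c_Q\le C(p)\ell^{m+1}$. Choose $\ell_0\le1$ so that cubes with $\ell<\ell_0$ contribute at most $1$ to $\sum_{Q\ni x}c_Q\ell^{-m}$, for every $x$. Let $\chi_Q$ be rescaled translates of one smooth bump, with $1_Q\le\chi_Q\le1_{Q^*}$. Using only cubes with $\ell_0\le\ell\le1$, define

$$M_i=\sum_Qc_Q\,\ell^{-i}\chi_Q^{2m-i}\quad(1\le i<m),\qquad M^*=\max_Qc_Q\ell^{-m}1_{Q^*},$$

$$M_m=M^*+|\nabla^m\log p|+\sum_{i=1}^{m-1}|\nabla^{m-i}M_i| .$$

These functions are at least $1$, and direct differentiation gives $|\nabla^kM_i|\lesssim M_{i+k}$.

For $2\le i\le m-2$, property 1 is the Cauchy–Schwarz inequality. For the endpoints, split the sums according to whether $(\ell\chi_Q)^{-1}\le a$, where $a>0$. This gives

$$M_1\lesssim a+\frac{M_2}{a},\qquad M_{m-1}\lesssim aM_{m-2}+M^*\sum_\ell\ell\min\big(1,(a\ell)^{-2}\big)\lesssim aM_{m-2}+\frac{M^*}{a}.$$

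Optimizing $a$ proves property 1, even with $M^*$ in place of $M_m$. Consequently $M_iM_j\lesssim M_{i+j}$ for $i+j\le m$, and $M_1^m\lesssim M^*$.

*Step 3: property 2.* Fix $x$, and let $Q_\ell$ be the cube of side $\ell$ containing it. For $1\le k<m$, we have $\sum_{\ell\le1}c_{Q_\ell}\ell^{-k}\le2M_k(x)$. In particular, $o_{Q_\ell}^{m+1}\le2\ell M_1(x)$ for $\ell<1$. So there is a dyadic $\ell_1<1$, with $\ell_1\asymp1/M_1(x)$, such that $\sum_{\ell\le\ell_1}2^no_{Q_\ell}\le\frac12$.

Since $|p_{Q_{\ell/2}}/p_{Q_\ell}-1|\le2^no_{Q_\ell}$, we obtain $p_{Q_\ell}\asymp p(x)$ for $\ell\le\ell_1$. For these $\ell$, equivalence of norms on polynomials gives

$$|\nabla^k\Pi_{Q_{\ell_1}}(x)|\lesssim\ell_1^{-k}w(x),\qquad|\nabla^k(\Pi_{Q_{\ell/2}}-\Pi_{Q_\ell})(x)|\lesssim\ell^{-k}(e_{Q_\ell}+e_{Q_{\ell/2}})\,w(x).$$

By Taylor's theorem, $\nabla^k\Pi_{Q_\ell}(x)\to\nabla^kw(x)$ as $\ell\to0$. Summing, $|\nabla^kw|\lesssim(M_1^k+M_k)w\lesssim M_kw$. The chain rule gives $|\nabla^k\log p|\lesssim M_k$ for $k<m$. The case $k=m$ holds by definition.

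*Step 4: property 3.* The first two terms of $M_m$ are controlled by (6) and (5). Write a derivative of $M_i$ of order $m-i$ as $\sum_\ell T_\ell$, grouping cubes by side. Each $T_\ell$ is a first partial derivative of a function $\tilde T_\ell$, and

$$\ell^{-1}|\tilde T_\ell|+|T_\ell|+\ell|\nabla T_\ell|\lesssim C_\ell:=\ell^{-m}\sum_{Q\text{ of side }\ell}c_Q1_{Q^*}.$$

Let $\Lambda=(M^*)^{1/m}$, so that $|\nabla p|\lesssim\Lambda p$ and $C_\ell\lesssim\min(\ell^{-m},\Lambda^m)$. For $\ell'\le\ell$, integration by parts gives

$$\Big|\int T_\ell T_{\ell'}\,p\Big|\lesssim\int\Big(\frac{\ell'}{\ell}+\sqrt{\ell\ell'}\,\Lambda\Big)C_\ell C_{\ell'}\,p .$$

As $\sum_\ell\sqrt\ell\,C_\ell\lesssim\Lambda^{m-1/2}$, the sum over all pairs is $\lesssim\int(\sum_\ell C_\ell^2+\Lambda^{2m})p$. This is controlled by (6). ∎

**Theorem 2.** If $I_m(p)<\infty$, there is a steady regime with position law $p$ and

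$$\operatorname E|u|^2+\sum_{j\ge2}\operatorname E|x_j|^2\lesssim1+I_m(p).$$

*Proof.* For $r=1$, take $u=\sigma_{11}\nabla p/p$. Let $r\ge2$, and first let $p$ be regular. We prove by induction that every coefficient $c(x_1)$ of $b_k$ satisfies

$$|\nabla^jc|\lesssim M_{2k-1+j},\qquad0\le j\le m-2k+1.\tag{7}$$

For $k=1$, this is Lemma 2. Assume (7) up to some $k<r$. Put $d=2k-1$ and $\kappa_l=M_{d+l}/M_d$. By property 1, whenever the indices are in range,

$$\kappa_l\lesssim\kappa_{l+1},\qquad\kappa_l\kappa_{l'}\lesssim\kappa_{l+l'},\qquad M_{i+l}/M_i\lesssim\kappa_l\quad(0\le i\le d).$$

For $l=0,1,2$, let $\mathcal M_l$ be the class of polynomials of bounded degree in $\eta_2,\dots,\eta_{k+1}$ whose coefficients satisfy $|\nabla^jc|\lesssim\kappa_{l+j}$ for $0\le j\le m-d-l$. Then $\mathcal M_l\subset\mathcal M_{l+1}$ and $\mathcal M_l\mathcal M_{l'}\subset\mathcal M_{l+l'}$.

Recall that $x_{j+1}=b_j+\mu_j\eta_{j+1}$. For $j\le k$, Leibniz's rule gives

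$$\frac1{\mu_j},\ \frac{b_j}{\mu_j}\in\mathcal M_0,\qquad\nabla\log p,\ \nabla\log\mu_j,\ x_2\in\mathcal M_1,\qquad\frac{x_{j+1}}{\mu_{j-1}}\in\mathcal M_2\ \ (j\ge2).$$

Moreover, for $2\le i\le k+1$,

$$\nabla_1\eta_{j+1}=-\Big(\eta_{j+1}+\frac{b_j}{\mu_j}\Big)\otimes\nabla\log\mu_j-\nabla_1\frac{b_j}{\mu_j},\qquad \mu_{i-1}\nabla_i\eta_{j+1}=\delta_{i,j+1}I-\mu_{i-1}\nabla_i\frac{b_j}{\mu_j}.$$

Since $b_j$ involves only $\eta_2,\dots,\eta_j$, induction on $j$ places these expressions in $\mathcal M_1$ and $\mathcal M_0$, respectively. Thus $\nabla_1$ maps $\mathcal M_l$ into $\mathcal M_{l+1}$, while $\mu_{i-1}\nabla_i$ and $\nabla_i$ preserve $\mathcal M_l$ for $i\ge2$.

Now let

$$\Psi=\log\rho_{k+1}=\log p-\sum_{j\le k}\big(n\log\mu_j+\tfrac12|\eta_{j+1}|^2\big)+\text{const}.$$

We have $\nabla_1\Psi\in\mathcal M_1$ and $\mu_{i-1}\nabla_i\Psi\in\mathcal M_0$. Therefore

$$f_k=-\sum_{j\le k}x_{j+1}\cdot\nabla_j\Psi+\sum_{j,l\le k+1}\sigma_{jl}:\big(\nabla_j\nabla_l\Psi+\nabla_j\Psi\otimes\nabla_l\Psi\big)\in\mathcal M_2 .$$

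The coefficients of $\nabla_\eta\Theta_k$ are fixed linear combinations of those of $f_k$. Multiplying by $\mu_k=M_d$ as in (4) proves (7) for $k+1$.

By (7) and the finiteness of Gaussian moments, the left side of the assertion is $\lesssim\int M_m^2p\lesssim1+I_m(p)$.

For general $p$, let $p_\varepsilon$ be its convolution with the probability density proportional to $\exp(-\sqrt{1+|x/\varepsilon|^2})$. Each derivative of this kernel is bounded by a multiple of the kernel, so $p_\varepsilon$ is regular. Also, $I_m(p_\varepsilon)\le I_m(p)$. The corresponding regimes are tight as $\varepsilon\to0$, and any weak limit has the required properties. ∎

**Remark 2.** For $n=1$, $r=2$, $\sigma_{11}=1$, $g_2=0$ and a constant gain $\mu$, the law (4) reads

$$u=\mu^2b-bb'-b''+\big(b'-(b')^2/\mu^2\big)(x_2-b),\qquad b=p'/p .$$

It involves three derivatives of the target. We show next that no other input avoids them.

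### B. Lower bound

Fix a steady regime with $r\ge2$, position law $p$ and power $P$. For smooth $F$ that is bounded together with all its derivatives,

$$\operatorname EF=\operatorname ES_\delta F+\int_0^\delta\operatorname E[u\cdot\nabla_rS_\lambda F]\,d\lambda.\tag{8}$$

To see this, let $\Phi=\int_0^\delta S_\lambda F\,d\lambda$, so that $L\Phi=S_\delta F-F$. Apply (2) to $\chi(z/R)\Phi(z)$ for a cutoff $\chi$, and let $R\to\infty$. The drift of $L$ is linear, so dominated convergence applies.

For $0<s\le2$, let $K_s(\xi)=\operatorname{avg}_{|e|\le\sqrt s}G_s(\xi+e)$. On a fixed proportion of this ball, $G_s(\xi+e)\gtrsim \exp(c|\xi|/\sqrt s)\,G_s(\xi)$ with $c>0$. Hence, for each fixed $k$ and $\alpha$,

$$(1+|\xi|/\sqrt s)^kG_s\lesssim K_s,\qquad|\partial^\alpha G_s|\lesssim s^{-|\alpha|/2}(1+|\xi|/\sqrt s)^{|\alpha|}G_s.\tag{9}$$

Define

$$h_s(\xi)=\operatorname EG_s(\xi-y_s),\qquad H_s(\xi)=\operatorname EK_s(\xi-y_s),\qquad U_s(\xi)=\operatorname E\big[|u|K_s(\xi-y_s)\big].$$

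Thus $h_s$ is the position density $s$ time units after the input is switched off. Taking $F$ in (8) to depend only on $x_1$, we obtain

$$h_s=p+\int_0^s\omega_\lambda\operatorname E[u\cdot\nabla G_\lambda(\cdot-y_\lambda)]\,d\lambda.\tag{10}$$

By (9),

$$|\partial^\alpha h_s|\lesssim s^{-|\alpha|/2}H_s,\qquad|\partial^\alpha\partial_sh_s|\lesssim s^{(m-|\alpha|)/2-1}U_s.\tag{11}$$

Since $\|U_s\|_1\le\sqrt P$, the integral in (10) converges in $W^{m-1,1}$. In particular, $p\in W^{m-1,1}$ and $h_s\to p$ in $L^1$.

The next lemma assigns to each point a time scale below which $H_s$ and $U_s$ are controlled by $p$. Let $\mathcal D=\{1,\frac12,\frac14,\dots\}$ and $\varepsilon_t=\operatorname E(t^{m/2}|u|-1)_+$.

**Lemma 3.** There is a measurable $\tau:\mathbb R^n\to\mathcal D\cup\{0\}$ such that

$$\sum_{t\in\mathcal D}t^{-m}\Big(\varepsilon_t+\int_{\{\tau<t\}}(p+H_t+H_{t/2})\Big)\lesssim1+P.\tag{12}$$

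For $t\in\mathcal D$, a.e. on $\{\tau\ge t\}$, we have $p>0$ and

$$h_s\asymp H_s\asymp p\quad(0<s\le2t),\qquad\int_0^{2t}\Big(\frac st\Big)^{1/4}U_s\frac{ds}s\lesssim t^{-m/2}p.\tag{13}$$

In particular, $\tau>0$ a.e. on $\{p>0\}$, and $\int\tau^{-m}p\lesssim1+P$.

*Proof.* For fixed $c>0$ and all $Y\ge0$, summing a geometric series gives

$$\sum_{t\in\mathcal D}t^{-m}(t^{m/2}Y-c)_+\lesssim Y^2.\tag{14}$$

This bounds the terms $\varepsilon_t$ in (12).

*Step 1: comparison in time.* Let $Y_s=|u|(1+|\xi-y_s|/\sqrt s)$. By (9) and (10),

$$|\partial_sh_s|\le Cs^{m/2-1}t^{-m/2}\Big(c\,h_s+\operatorname E\big[(t^{m/2}Y_s-c)_+G_s(\xi-y_s)\big]\Big).$$

Let $B_t(\xi)$ be the integral over $0<s\le2t$ of the second summand, including the prefactor. For a small fixed $c$, Grönwall's inequality gives, a.e.,

$$h_s\le1.1(p+B_t),\qquad p\le1.1(h_s+B_t)\qquad(0<s\le2t).\tag{15}$$

If $\zeta$ is a standard Gaussian vector independent of $u$, then

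$$\|B_t\|_1\lesssim\operatorname E\big(t^{m/2}|u|(1+C|\zeta|)-c\big)_+ .$$

Hence $\sum_tt^{-m}\|B_t\|_1\lesssim P$ by (14).

*Step 2: comparison in space.* Let

$$D(t)=\sup_{|e|^2\le t}\int\big(p(\xi+e)-3p(\xi)\big)_+d\xi\le1 .$$

Let $J$ be a large power of two, and let $|Je|^2\le t$. The function $\log h_t(\xi)+\frac12\xi^T\Sigma_t^{-1}\xi$ is convex, being the logarithm of a mixture of exponentials. So $k\mapsto\log h_t(\xi+ke)+Ck^2/J^2$ is convex. If $h_t(\xi+e)>2h_t(\xi)$, it follows that $h_t(\xi+Je)\gtrsim2^Jh_t(\xi+e)$. For large $J$, therefore,

$$\big(h_t(\xi+e)-2h_t(\xi)\big)_+\le C2^{-J}\big(h_t(\xi+Je)-4h_t(\xi)\big)_+ .$$

Apply (15) on both sides and integrate, noting that $3/1.1^2>2$ and $4/1.1^2>3$. This gives

$$D(t/J^2)\le C2^{-J}D(t)+C\|B_t\|_1,$$

with $C$ independent of $J$. Fix $J$ so that $C2^{-J}J^{2m}\le\frac12$. Multiply by $(t/J^2)^{-m}$, sum over $t\ge t_0$, absorb the first term, and let $t_0\to0$. We obtain $\sum_tt^{-m}D(t)\lesssim1+P$.

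*Step 3: the scale $\tau$.* Define

$$\begin{aligned}R_t(\xi)={}&4B_t(\xi)+\operatorname{avg}_{|e|^2\le2t}\big[(p(\xi+e)-3p(\xi))_++B_t(\xi+e)\big]\\&+\int_0^{2t}\Big(\frac st\Big)^{1/4}\operatorname E\big[(t^{m/2}|u|-1)_+K_s(\xi-y_s)\big]\frac{ds}s .\end{aligned}$$

Then $\|R_t\|_1\lesssim\|B_t\|_1+D(2t)+\varepsilon_t$, so $\sum_tt^{-m}\|R_t\|_1\lesssim1+P$. Since $H_s(\xi)$ is the average of $h_s$ over the ball of radius $\sqrt s$ about $\xi$, (15) gives

$$H_s\lesssim p+R_t\qquad(t/2\le s\le2t).\tag{16}$$

Let $\tau(\xi)$ be the largest $t\in\mathcal D$ such that $R_{t'}(\xi)<p(\xi)$ for all $t'\in\mathcal D$ with $t'\le t$. Put $\tau(\xi)=0$ if there is none. Then $\int_{\{\tau<t\}}p\le\sum_{t'\le t}\|R_{t'}\|_1$. Together with (16), this proves (12).

On $\{\tau\ge t\}$, (15), (9) and (16) give $p\lesssim h_s\lesssim H_s\lesssim p$ for all $s\le2t$. The last bound in (13) follows from $R_t<p$ and

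$$t^{m/2}U_s\le H_s+\operatorname E\big[(t^{m/2}|u|-1)_+K_s(\xi-y_s)\big].\qquad∎$$

The bound (11) is not integrable in $s$ when $|\alpha|=m$. To obtain the last derivative, we show that different time scales draw on nearly orthogonal parts of the input.

**Lemma 4.** For $|\alpha|\le m+1$ and $t\in\mathcal D$, let

$$\phi_t^\alpha=1_{\{\tau\ge t\}}\,t^{(|\alpha|-m)/2}\,\frac{\partial^\alpha(h_t-h_{t/2})}{p}.$$

Then $\sum_t\int(\phi_t^\alpha)^2p\lesssim1+P$.

*Proof.* Drop $\alpha$ and put $a_t^2=\int\phi_t^2p$. By (11), $|\phi_s|p\lesssim\int_{s/2}^sU_\lambda\,d\lambda/\lambda$. So (13) gives, for $s\le\delta$ in $\mathcal D$,

$$|\phi_s|\lesssim\delta^{-m/2}(\delta/s)^{1/4}\quad\text{on }\{\tau\ge\delta\}.\tag{17}$$

In particular, $|\phi_t|\lesssim t^{-m/2}$ a.e., and $a_t<\infty$.

By (10), $a_t^2=\operatorname E[u\cdot A_t(z)]$, where

$$A_t(z)=t^{(|\alpha|-m)/2}\int_{t/2}^t\omega_{t'}\int\phi_t(\xi)\,\nabla\partial^\alpha G_{t'}(\xi-y_{t'})\,d\xi\,dt' .$$

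Fix a component of $A_t$, and let $\beta$ be the corresponding multi-index, so that $|\beta|=|\alpha|+1$. This component is an integral of $V_{t'}\phi_t$ over $t'\in[t/2,t]$ against a measure of bounded mass, where

$$V_{t'}\phi(z)=(t')^{|\beta|/2}\int\phi(\xi)\,\partial^\beta G_{t'}(\xi-y_{t'}(z))\,d\xi .$$

We estimate the correlations between these functions.

Let $s\le t$ in $\mathcal D$, $s'\in[s/2,s]$ and $t'\in[t/2,t]$. Split $\phi_s$ into pieces $\psi$ indexed by $\delta\in\mathcal D\cap[s,t]$, namely

$$\psi=\phi_s1_{\{\tau=\delta\}}\ \text{ if }\delta<t,\qquad\psi=\phi_s1_{\{\tau\ge t\}}\ \text{ if }\delta=t .$$

For each piece, let $F=V_{t'}\phi_t\cdot V_{s'}\psi$. For $0\le\lambda\le\delta$,

$$S_\lambda F=(t's')^{|\beta|/2}\iint\phi_t(\xi')\psi(\xi)\,(\partial_{\xi'}^\beta\partial_\xi^\beta\Gamma_\lambda)(\xi'-y_{t'+\lambda},\xi-y_{s'+\lambda})\,d\xi'd\xi .$$

Here $\Gamma_\lambda$ is the joint density of the centered positions $(X',X)$, at times $t'+\lambda$ and $s'+\lambda$, of two uncontrolled systems that share their noise up to time $\lambda$ and are independent afterwards.

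The covariance of $\Gamma_\lambda$ is comparable to $\operatorname{diag}(tI,(s+\lambda)I)$. The upper bound follows from the marginals. For the lower bound, let $v=\operatorname{Var}(e'\cdot X'+e\cdot X)$. The independent part of $X'$ gives $v\gtrsim t|e'|^2$, and then

$$(s+\lambda)|e|^2\lesssim\operatorname{Var}(e\cdot X)\lesssim v+t|e'|^2\lesssim v .$$

Let $\tilde\Gamma_\lambda=(1+|\xi'|/\sqrt t+|\xi|/\sqrt{s+\lambda})^{2|\beta|+1}\Gamma_\lambda$. By Gaussian conditioning and (9), its marginals are $\lesssim K_{t'+\lambda}$ and $\lesssim K_{s'+\lambda}$. Put

$$Z_\lambda(z)=\iint|\phi_t(\xi')|\,|\psi(\xi)|\,\tilde\Gamma_\lambda(\xi'-y_{t'+\lambda},\xi-y_{s'+\lambda})\,d\xi'd\xi .$$

Since $|\beta|\ge1$, we have $|S_\lambda F|\lesssim(s/(s+\lambda))^{1/2}Z_\lambda$. Differentiation in $x_r$ costs a further factor

$$\omega_{t'+\lambda}t^{-1/2}+\omega_{s'+\lambda}(s+\lambda)^{-1/2}\lesssim t^{m/2-1},$$

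where we used $r\ge2$. Hence (8) gives

$$|\operatorname EF|\lesssim\Big(\frac s\delta\Big)^{1/2}\operatorname EZ_\delta+t^{m/2-1}\int_0^\delta\Big(\frac s{s+\lambda}\Big)^{1/2}\operatorname E[|u|Z_\lambda]\,d\lambda.\tag{18}$$

*Case $\delta=t$.* The Cauchy–Schwarz inequality and (13) give

$$\operatorname EZ_\lambda\lesssim\Big(\int\phi_t^2H_{t'+\lambda}\Big)^{1/2}\Big(\int\psi^2H_{s'+\lambda}\Big)^{1/2}\lesssim a_ta_s .$$

Also, $Z_\lambda\lesssim t^{-m}(t/s)^{1/4}$ by (17). Using $t^{m/2}|u|\le1+(t^{m/2}|u|-1)_+$ in (18), we obtain

$$|\operatorname EF|\lesssim(s/t)^{1/2}a_sa_t+(s/t)^{1/4}t^{-m}\varepsilon_t.\tag{19}$$

*Case $\delta<t$.* From $|\phi_t|\lesssim t^{-m/2}$ and (13),

$$\operatorname EZ_\delta\lesssim t^{-m/2}\int|\psi|p,\qquad\operatorname E[|u|Z_\lambda]\lesssim t^{-m/2}\int|\psi|U_{s'+\lambda}.$$

On $\{\tau=\delta\}$, (13) also gives

$$\int_0^\delta\Big(\frac s{s+\lambda}\Big)^{1/2}U_{s'+\lambda}\,d\lambda\lesssim(s\delta)^{1/2}\delta^{-m/2}p .$$

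Inserting these bounds and (17) into (18), we obtain

$$|\operatorname EF|\lesssim\Big(\frac s\delta\Big)^{1/4}\frac\delta t\;\delta^{-m}\int_{\{\tau=\delta\}}p.\tag{20}$$

Let $\mathcal A=\sum_{t\ge t_0}a_t^2$, which is finite. Sum (19) and (20) over $t_0\le s\le\delta\le t$. The geometric factors and Lemma 3 give

$$\operatorname E\Big|\sum_{t\ge t_0}A_t\Big|^2\lesssim\mathcal A+1+P .$$

Since $\mathcal A=\operatorname E[u\cdot\sum_{t\ge t_0}A_t]$, we have $\mathcal A^2\lesssim P(\mathcal A+1+P)$. Hence $\mathcal A\lesssim1+P$, uniformly in $t_0$. ∎

**Theorem 3.** Every steady regime with position law $p$ and power $P$ satisfies $I_m(p)\lesssim1+P$.

*Proof.* For $r=1$, apply Theorem 1(b) with $b=\operatorname E[u\mid z]$. Let $r\ge2$. For $|\alpha|<m$, (10), (11) and (13) give, a.e. on $\{p>0\}$,

$$|\partial^\alpha p|\lesssim\tau^{-|\alpha|/2}H_\tau+\int_0^\tau s^{(m-|\alpha|)/2}U_s\frac{ds}s\lesssim\tau^{-|\alpha|/2}p.\tag{21}$$

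So the terms of $I_m(p)$ with $k<m$ are $\lesssim\int\tau^{-m}p\lesssim1+P$.

For the last term, we first bound $\sqrt p$ in $H^m$. The chain rule, (9) and Hölder's inequality give

$$|\partial^\alpha\sqrt{h_s}|^2\lesssim s^{-|\alpha|}\operatorname E\big[(1+|\xi-y_s|/\sqrt s)^{2|\alpha|}G_s(\xi-y_s)\big]\lesssim s^{-|\alpha|}H_s.\tag{22}$$

Let $w_t=\sqrt{h_t}-\sqrt{h_{t/2}}$, so that $\sqrt p=\sqrt{h_1}-\sum_tw_t$ in $L^2$. On $\{\tau<t\}$, use (22). On $\{\tau\ge t\}$, differentiate

$$w_t=\frac{h_t-h_{t/2}}{\sqrt{h_t}+\sqrt{h_{t/2}}}$$

and use (11) and (13). For $k\le m+1$, this gives

$$t^{k-m}\|\nabla^kw_t\|_2^2\lesssim\sum_{|\alpha|\le k}\int(\phi_t^\alpha)^2p+t^{-m}\int_{\{\tau<t\}}(H_t+H_{t/2}).$$

The sum $\sum_t(t|\zeta|^2)^m/(1+(t|\zeta|^2)^{m+1})$ is bounded uniformly in the Fourier variable $\zeta$. So the Cauchy–Schwarz inequality, Plancherel's theorem and Lemmas 3 and 4 yield

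$$\Big\|\nabla^m\sum_tw_t\Big\|_2^2\lesssim\sum_t\big(t^{-m}\|w_t\|_2^2+t\|\nabla^{m+1}w_t\|_2^2\big)\lesssim1+P .$$

Together with (22) for $s=1$, this proves $\|\sqrt p\|_{H^m}^2\lesssim1+P$. In particular, $p\in W^{m,1}$.

Finally, apply Leibniz's rule to $p=\sqrt p\,\sqrt p$. By (21) and induction, $|\nabla^k\sqrt p|\lesssim\tau^{-k/2}\sqrt p$ a.e. on $\{p>0\}$ for $k<m$. Hence $|\nabla^mp|^2/p\lesssim|\nabla^m\sqrt p|^2+\tau^{-m}p$ there, and integration completes the proof. ∎

### C. The minimum power

We now return to the whole population. Define

$$\mathcal I(p_*)=\inf\Big\{\frac1N\sum_iI_{2r_i-1}(p_i)\ :\ p_i\text{ probability measures},\ \frac1N\sum_ip_i=p_*\Big\}.$$

**Theorem 4.** Consider systems (1), with constant noise matrices and $g_1^i(g_1^i)^T$ positive definite. There is a constant $C$, depending only on $n$ and the set of distinct types, such that for every $N$, every initial law and every probability measure $p_*$ on $\mathbb R^n$,

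$$C^{-1}\big(1+\mathcal I(p_*)\big)\le1+\mathcal P(p_*)\le C\big(1+\mathcal I(p_*)\big).$$

When $\mathcal I(p_*)<\infty$, the upper bound is achieved with convergence in total variation. If all $r_i=r$, then $\mathcal I(p_*)=I_{2r-1}(p_*)$.

*Proof.* The lower bound follows from Lemma 1(a) and Theorem 3. For the upper bound, apply Theorem 2 and Lemma 1(b) to each $p_i$ in a nearly optimal decomposition. The last statement follows from the convexity of $I_{2r-1}$. ∎

**Remark 3.** If all $r_i=r$ and $g_j^i=0$ for $j\ge2$, the additive constants can be dropped, so that $\mathcal P\asymp I_{2r-1}$. Indeed, rescaling positions by $\epsilon$ and time by $\epsilon^2$ preserves the systems and multiplies both quantities by $\epsilon^{-2m}$. Now let $\epsilon\to0$.

**Remark 4.** Smoothness alone is not enough. The analytic density $p_*(x)=x^2e^{-x^2/2}/\sqrt{2\pi}$ has $I_1(p_*)<\infty$ and $\int|p_*'''|^2/p_*<\infty$ [10, Ex. 2.5]. However, $\int|p_*'/p_*|^6p_*=\infty$. One-stage systems can hold this target with finite power, and two-stage systems cannot.

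## V. Density control of mobile robots

Omnidirectional robots with velocity, acceleration or jerk inputs correspond to (1) with $r=1,2,3$. We first show that, for continuous targets, the shortest chain in a mixed team decides feasibility, however rare it is.

**Corollary 1.** Let $p_*$ be a continuous density and $r_0=\min_ir_i$. Then $\mathcal P(p_*)<\infty$ if and only if $I_{2r_0-1}(p_*)<\infty$.

*Proof.* Necessity follows from Theorem 4, convexity, and $I_{2r_0-1}\lesssim1+I_{2r_i-1}$.

For sufficiency, let $\theta$ be the fraction of robots with $r_0$ stages. We may assume $\theta<1$. Let $\bar m=\max_i(2r_i-1)$. By continuity, there is a smooth $\zeta\ge0$, compactly supported in $\{p_*>0\}$, such that $\psi=\zeta^{2\bar m}$ has mass $1-\theta$ and $\psi\le(1-\theta/2)p_*$.

Assign $\psi/(1-\theta)$, which has finite $I_{\bar m}$, to the longer chains. Assign $(p_*-\psi)/\theta$ to the shortest ones. Its $I_{2r_0-1}$ is finite, because $p_*-\psi\ge\theta p_*/2$ and the derivatives of $\psi$ are bounded by multiples of $p_*$. ∎

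Next, consider covering a bounded domain $\Omega$ with smooth boundary. Let $\varrho\in C^\infty(\bar\Omega)$ be positive in $\Omega$ and equal to the distance to $\partial\Omega$ near $\partial\Omega$. Let the target $p_*$ be proportional to $\varrho^\gamma1_\Omega$, with $\gamma\ge0$. Constants may now also depend on $\varrho$ and $\gamma$, but not on $N$.

**Corollary 2.** Put $\nu=(4r-3-\gamma)/(\gamma+1)$.

(a) If all robots have $r$ stages, then $\mathcal P(p_*)<\infty$ if and only if $\gamma>4r-3$.

(b) If all robots have $r$ stages and $\gamma<4r-3$, then $\inf\{\mathcal P(q):\|q-p_*\|_1\le\epsilon\}\asymp\epsilon^{-\nu}$ for small $\epsilon>0$.

(c) Suppose a fraction $\theta$ of the robots have $r'$ stages and the rest have $r$ stages, where $4r'-3<\gamma<4r-3$. Then $\mathcal P(p_*)\asymp\theta^{-\nu}$ for small $\theta>0$.

*Proof.* Let $m=2r-1$, and extend $I_m$ to nonnegative functions by homogeneity.

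(a) For $\gamma=0$, $p_*\notin W^{1,1}$. For $\gamma>0$, we have $|\nabla^kp_*|\lesssim\varrho^{-k}p_*$ in $\Omega$, and $|\nabla p_*|\asymp p_*/\varrho$ near $\partial\Omega$. So $I_m(p_*)<\infty$ exactly when $\int_\Omega\varrho^{\gamma-2m}<\infty$, that is, when $\gamma>2m-1$.

*Upper bounds in (b) and (c).* Let $\zeta$ be a smooth step from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. Put

$$\chi=\frac{\zeta^{2m}}{\zeta^{2m}+(1-\zeta)^{2m}},\qquad\psi_\delta=p_*\,\chi(\varrho/\delta).$$

Since $|\chi^{(k)}|\lesssim\min(\chi,1-\chi)^{1-k/(2m)}$ for $1\le k\le m$, we have $I_m(\psi_\delta)\lesssim\delta^{\gamma+1-2m}$. In case (c), we also have $I_{2r'-1}(p_*-\psi_\delta)\lesssim1$.

The mass of $p_*-\psi_\delta$ is continuous in $\delta$ and comparable to $\delta^{\gamma+1}$. For (b), make this mass $\epsilon/2$ and normalize $\psi_\delta$. For (c), make it $\theta$ and assign the two parts to the two groups. In both cases, Theorem 4 gives the upper bound.

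*Lower bounds in (b) and (c).* Let $\|q-p_*\|_1\le\epsilon$ and $I_m(q)<\infty$. Put $f=q^{1/(2m)}$ and $f_*=p_*^{1/(2m)}$. Then $\|f-f_*\|_{2m}^{2m}\le\epsilon$ and $\|\nabla f\|_{2m}^{2m}\le I_m(q)$.

Let $e$ be the inner normal at a boundary point. For small $\delta$, translation by $\delta e$ moves a set of measure $\gtrsim\delta$ from outside $\Omega$ to depth $\gtrsim\delta$. Hence

$$\delta^{\gamma+1}\lesssim\|f_*(\cdot+\delta e)-f_*\|_{2m}^{2m}\lesssim\epsilon+\delta^{2m}I_m(q).$$

Taking $\delta^{\gamma+1}$ to be a large multiple of $\epsilon$ gives $I_m(q)\gtrsim\epsilon^{-\nu}$, which proves (b).

In (c), for any decomposition of $p_*$, the average $q$ of the densities assigned to the longer chains satisfies $\|q-p_*\|_1\le2\theta$. The same bound, convexity and Theorem 4 complete the proof. ∎

For uniform coverage, part (b) says that an $L^1$ error $\epsilon$ costs power of order $\epsilon^{-1}$ with velocity inputs, $\epsilon^{-5}$ with acceleration inputs, and $\epsilon^{-9}$ with jerk inputs.

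## VI. Conclusion

This work determined, up to constants, the power that integrator chains with constant noise matrices and nondegenerate position noise need to hold a position density. The answer is a Fisher information of order $2r-1$, minimized over the ways of sharing the target when the chains have different lengths. State-dependent noise and degenerate position noise are not covered. Our convergent strategy also uses an auxiliary process, and we have not shown that a memoryless feedback of the same order of power attracts every initial law.
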